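\documentclass[12pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Blackwell Theorem for Algorithmic Transparency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Can a firm make its algorithm more accurate by letting users game it? Wang, Huang, Jasin and Singh showed in a two-type model that it can. We determine exactly how far this effect goes when a firm without commitment predicts a fixed quality. We allow arbitrary populations, costs and finite features, and we treat all partial disclosure policies at once. Regard equilibrium accuracy as a function of the users' stakes. Disclosing more features never increases the area under this curve between zero and any level of stakes. This holds whenever equilibrium accuracy is unique, and otherwise for the equilibria selected by noisy retraining. Conversely, it is the only restriction: every family of curves that obeys it is approximated by markets with a unique equilibrium. Hence, at given stakes, disclosure policies can rank in any order. With random stakes, opacity is at least as accurate as transparency in every market if and only if the density of the stakes is nonincreasing. Disclosure never widens the welfare advantage of qualified users, and it raises accuracy only by raising their spending relative to that of unqualified users.
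\end{abstract}

\section{Introduction}

Employers, lenders and platforms screen people with algorithms whose inputs they do not reveal. Their usual defense is that a feature which is cheap to fake stops predicting once it is known. If the rest of the data stayed fixed, this defense would be conclusive. By the theorem of \citet{blackwell}, losing a feature cannot improve an optimal decision.

The rest of the data do not stay fixed. \citet{wang} study a firm that cannot commit to its hiring rule. It sees a costly \emph{causal} feature, such as education, and a secret \emph{correlational} feature. Disclosure destroys the second feature. Talented users who had relied on it must then invest in the first, and the algorithm can end up more accurate than before. Their model has two types and two binary features, and the comparison goes either way depending on the parameters. It shows that Blackwell's theorem fails with strategic users, but leaves open what replaces it.

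We ask four questions. Does any general law link disclosure to equilibrium accuracy? Which patterns of gains and losses can occur? When can a firm choose a policy without knowing its users' costs? And who pays for the gains?

We keep the Nash solution concept of \citet{wang} and their treatment of disclosure. We drop their restrictions on types, costs and features, and we let the firm disclose any subset of its correlational features. The value of hiring a user is fixed, so our subject is prediction. The key step is to compare policies across all \emph{stakes} at once, where the stakes $r$ measure what being hired is worth to a user relative to the cost of investing.

Our first result is that \textbf{disclosure never raises accuracy on average over stakes in $[0,R]$, for any $R$.} An example shows how this works. Suppose that qualified users alone can pass a test, at cost $1$, and that a secret feature reveals the quality of one user in five. Measure accuracy from $0$ (chance) to $1$ (perfect). Under transparency, it jumps from $0$ to $1$ at $r=1$. Under opacity, the test matters only four times in five, so accuracy jumps from $0.2$ to $1$ at $r=1.25$. Transparency gains $0.8$ on an interval of length $0.25$, after losing $0.2$ on an interval of length $1$. The two areas are equal. In general, the gain never exceeds the preceding loss. The reason is that the area under the accuracy curve equals the largest utility advantage that any hiring rule can give qualified users over unqualified ones, and a firm with more secrets has more rules.

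Our second result is that \textbf{there is no other restriction.} With $n$ correlational features there are $2^n$ policies. Any $2^n$ accuracy curves that satisfy the first result can be approximated in a single market, in which equilibrium is unique at all but finitely many stakes. In particular, disclosure can turn an almost useless algorithm into an almost perfect one, and this does not depend on equilibrium selection.

Our third result concerns a firm that uses one policy for decisions of varying importance. \textbf{The largest possible expected gain from transparency equals the $L^1$ distance from the density of the stakes to the nonincreasing functions.} When the secret features depend only on whether a user is qualified, as in \citet{wang}, we also bound the gains and losses sharply in terms of the features' predictive power.

Our fourth result is that \textbf{qualified users pay for every gain in accuracy.} Disclosure weakly reduces their welfare advantage. If it raises accuracy, it raises their spending relative to that of unqualified users. The mechanism that \citet{wang} found in their model is thus the only way in which transparency can improve prediction.

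The results have two limits. Where equilibria differ in accuracy, a selection is needed, and we use the one made by retraining with small noise. Also, when investment raises a user's value to the firm, transparency can raise profit through a second channel, which our inequality does not bound. Section~\ref{sec:role} gives an example of each limit.

Section~\ref{sec:lit} reviews earlier work. Sections~\ref{sec:model} and~\ref{sec:analysis} contain the model and the results, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendix.

\section{Literature}\label{sec:lit}

Analogues of Blackwell's theorem are known for zero-sum games \citep{peski} and games of common interest \citep{lehrer}. Screening is neither, since the firm agrees with some users and opposes others. Our work draws on three streams of research on this case.

\textbf{Signaling Games:} \citet{daley} add an exogenous grade to the model of \citet{spence} and show that informative grades weaken costly signaling. \citet{frankel} study how the information in a signal changes with the stakes. \citet{ball} shows that a receiver can gain from seeing a coarse score in place of the features. \citet{whitmeyer} asks when public information benefits the receiver in her best equilibrium. With two receiver actions, he proves that it does if there are at most three types, at most two messages, or cheap talk, and he gives a counterexample beyond these cases. \citet{si} show that a more precise test can lower the payoff of a receiver who approves or rejects. These papers compare information structures at fixed stakes. To our knowledge, neither our inequality across stakes nor its converse has appeared before.

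\textbf{Commitment:} With hard evidence, the best accept--reject rule under commitment is also an equilibrium rule \citep{glazer}; see \citet{bdl} for extensions. \citet{vohra} study when commitment has no value for a principal whose payoff depends only on the agent's payoff and type. \citet{stengel} show that a maxmin strategy of a team facing an adversary extends to an equilibrium. Our firm's best replies do not change if it charges itself a type-weighted sum of the users' costs, and this puts our game in the same family. The fact that maximizers of weighted user utility are equilibrium rules is a version of their idea. What we add is that the firm's actual payoff is the derivative of the maximum in the stakes. This is an envelope argument in the spirit of \citet{milgrom}.

\textbf{Strategic Classification:} \citet{hardt} study a classifier that commits, and \citet{milli} study the burden it places on qualified users. \citet{ghalme} find a benefit of transparency that comes from users' mistaken estimates of a hidden classifier. Our users make no such mistakes. Our equilibria are the stable points of retraining in the sense of \citet{perdomo}, and our selection by vanishing noise follows the idea of \citet{foster}.

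\section{Model}\label{sec:model}

A firm faces a unit mass of agents. Each has a private type $\theta$, drawn from an arbitrary probability space. All functions of $\theta$ are measurable. An agent's \emph{record} is a point $(e,s_1,\dots,s_n)$ of a finite set $E\times S_1\times\dots\times S_n$. Here $e$ collects the causal features, and $s_1,\dots,s_n$ are the correlational features.

An agent chooses an investment $a$ from a finite set, pays $c(\theta,a)\in[0,\infty]$, and obtains a record with distribution $p(\theta,a)$. We normalize $\min_a c(\theta,a)=0$. We assume no order on types and no single-crossing condition.

A \emph{policy} is the set $M\subseteq\{1,\dots,n\}$ of features that the firm keeps secret. As in \citet{wang}, a disclosed correlational feature is gamed by everyone at no cost and drops out of the algorithm. (Section~\ref{sec:role} allows costly gaming.) The firm therefore works with records in $X_M=E\times\prod_{i\in M}S_i$, and we write $p_M(\theta,a)$ for their distribution. Subscripts $O$ and $T$ denote the opaque policy $M=\{1,\dots,n\}$ and the transparent policy $M=\emptyset$.

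\subsection{The Firm's Utility}

Hiring type $\theta$ gives the firm an integrable net value $v(\theta)$. The agent is \emph{qualified} if $v(\theta)>0$. We write $v=v^+-v^-$ and normalize $\E[v^+]=1$. A \emph{rule} $P\in[0,1]^{X_M}$ gives a hiring probability for each record, so an agent is hired with probability $q=\ip{p_M(\theta,a)}{P}$. Given the agents' possibly mixed strategy, the firm's payoff is
\[
A=\E[vq]=\ip{g}{P},\qquad g=\E[v(\theta)\,p_M(\theta,a)].
\]
We call $A$ the \emph{accuracy}, because $1-A=\E[v^+(1-q)+v^-q]$ is the cost-weighted classification error. In the \emph{balanced} case, $v$ equals $2$ or $-2$ with equal probability, and $A$ is the true positive rate minus the false positive rate.

\subsection{The Agents' Utility}

An agent's utility is $rq-c(\theta,a)$, where $r>0$ denotes the stakes. Raising $r$ is equivalent to lowering all costs in proportion. A \emph{market} consists of the type distribution and the functions $v$, $c$ and $p$. We hold the market fixed as $r$ and $M$ vary.

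\subsection{Equilibrium and an Example}\label{sec:example}

In an \emph{equilibrium}, almost every type best responds to $P$, and $P$ maximizes $\ip{g}{P}$ with $g$ held fixed. Equilibrium accuracy lies in $[0,1]$, since the firm can reject everyone. A market is \emph{determinate} if, for every policy and almost every $r$, all equilibria have the same accuracy.

Call a feature \emph{conclusive with probability $J$} if, independently of everything else, it reveals with probability $J$ whether the agent is qualified, and is otherwise blank. Suppose that this is the only correlational feature and that $0<J<1$. Suppose also that, under any best reply, every $e$ has positive probability both among agents with $v>0$ and among those with $v<0$. An opaque firm must then follow the feature whenever it is not blank. What remains is the transparent game at stakes $(1-J)r$. The equilibria of the two games correspond one to one, and their accuracies satisfy
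\begin{equation}\label{eq:erasure}
A_O(r)=J+(1-J)\,A_T\big((1-J)r\big).
\end{equation}

For instance, take a balanced market with one test, and let $0<\eta<1/3$. Unqualified agents cannot invest and pass with probability $\eta$. Qualified agents pass with probability $2\eta$, or with probability $1-\eta$ if they pay $C$. A transparent firm always hires exactly those who pass. So $A_T(r)=\eta$ for $r<C/(1-3\eta)$, and $A_T(r)=1-2\eta$ for larger $r$. The example in the introduction is the limit $\eta\to0$ with $C=1$ and $J=0.2$.

\section{Analysis}\label{sec:analysis}

\subsection{Equilibrium Under a Given Policy}

Fix $M$. Agents care about the rule and the stakes only through the rewards $w=rP$. Define
\[
U_\theta(w)=\max_a\big\{\ip{p_M(\theta,a)}{w}-c(\theta,a)\big\},\qquad W^\pm_M(w)=\E[v^\pm U_\theta(w)],
\]
\[
F_M=W_M^+-W_M^-,\qquad V_M(r)=\max_{w\in[0,r]^{X_M}}F_M(w).
\]
We call $F_M$ the \emph{premium}. In the balanced case it is the mean utility of qualified agents minus that of unqualified agents.

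The functions $W_M^\pm$ are convex, and under any best reply to $w$, the vector $\E[v^\pm p_M]$ is a subgradient of $W_M^\pm$ at $w$. Let $A_M(P,r)$ be the accuracy of a fixed rule $P$ when agents best respond at stakes $r$. Integrating these subgradients along the ray through $P$ gives, however ties are broken,
\begin{equation}\label{eq:ray}
F_M(RP)=\int_0^R A_M(P,r)\,dr.
\end{equation}
The next lemma shows that a similar relation holds in equilibrium, although the rule then changes with the stakes and may jump.

\begin{lemma}\label{lem:envelope}
The function $V_M$ is Lipschitz, and $V_M(0)=0$. If $V_M$ is differentiable at $r>0$, then every rule $P$ that maximizes $F_M(rP)$ is part of an equilibrium with accuracy $V_M'(r)$.
\end{lemma}

The proof is in Appendix~\ref{app:envelope}. We call these the \emph{long-run equilibria} and write $A_M(r)=V_M'(r)$, which is defined for almost every $r$. In a determinate market, $A_M$ is simply the equilibrium accuracy.

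The name comes from the following model of retraining. The firm moves its rule in the direction $g$ that improves accuracy on current data, without anticipating the agents' reaction, and its updates contain a little noise:
\[
dw_t=g(w_t)\,dt+\sqrt{2\tau}\,d\mathcal B_t,
\]
where $\mathcal B$ is a standard Brownian motion and the process is reflected at the boundary of $[0,r]^{X_M}$. Convex functions are differentiable almost everywhere, so $g=\nabla F_M$ almost everywhere. The process is therefore the standard reflected Langevin diffusion, whose stationary density is proportional to $\exp(F_M/\tau)$. Let $A_M^\tau(r)$ be the expected accuracy under this density.

\begin{lemma}\label{lem:noise}
As $\tau\to0$, the stationary distribution concentrates on the maximizers of $F_M$, and $\int_0^R A_M^\tau\,dr\to\int_0^R A_M\,dr$ for every $R$.
\end{lemma}

The proof is in Appendix~\ref{app:noise}. This lemma only motivates the selection, and no later proof uses it.

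\subsection{The Firm's Choice of What to Disclose}

By Lemma~\ref{lem:envelope}, $\int_0^R A_M\,dr=V_M(R)$. Now let $M\subseteq M'$. A firm with policy $M'$ can use any rule available under $M$ by ignoring the additional features. Every agent then has the same utility under both policies, so $V_M\le V_{M'}$. Together with \eqref{eq:ray}, this proves our first theorem.

\begin{theorem}\label{thm:law}
In every market, for all policies $M\subseteq M'$ and all $R>0$,
\begin{equation}\label{eq:law}
\int_0^R A_M(r)\,dr\;\le\;\int_0^R A_{M'}(r)\,dr.
\end{equation}
Moreover, $\int_0^R A_M(r)\,dr=\max_P\int_0^R A_M(P,r)\,dr$.
\end{theorem}

The second statement explains the first. A firm that cannot commit, but adapts its rule to the stakes, does exactly as well on average as a firm that commits to the best single rule for all stakes in $[0,R]$. A committed firm is never hurt by information. When all costs are $0$ or $\infty$, the stakes do not affect behavior, and the identity reduces to the conclusion of \citet{glazer} that commitment has no value.

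Inequality \eqref{eq:law} is all that survives of Blackwell's theorem.

\begin{theorem}\label{thm:converse}
Fix $n\ge0$ and $\bar r>0$. For each policy $M$, let $\alpha_M:(0,\bar r]\to[0,1]$ be measurable, and suppose that $\int_0^R\alpha_M\le\int_0^R\alpha_{M'}$ whenever $M\subseteq M'$ and $R\le\bar r$. For every $\delta>0$ there is a balanced market such that, under every policy $M$,
\begin{enumerate}
\item[(a)] the equilibrium is unique at all but finitely many stakes, and
\item[(b)] $\int_0^{\bar r}|A_M(r)-\alpha_M(r)|\,dr<\delta$.
\end{enumerate}
In this market, investment does not affect the correlational features.
\end{theorem}

The proof is in Appendix~\ref{app:converse}. It builds a track of credentials for each set $I$ of features. The track identifies qualified agents only if all features in $I$ are secret. On it, their marginal cost at level $\rho$ is $1-\alpha_I(\rho)$ times that of unqualified agents. With small taste shocks, the firm sets its cutoff near level $r$, and the ratio of marginal costs there becomes the false positive rate. The integral inequalities ensure that qualified agents prefer track $M$ to every other track that the firm can read.

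To see what this implies at given stakes, take any numbers $x_M\in[0,1]$. Set $\alpha_M=|M|/n$ on $(0,n]$ and $\alpha_M=x_M$ on $(n,n+1]$. These curves satisfy the hypothesis of Theorem~\ref{thm:converse}. So, in some market and at some $r\in(n,n+1)$, all equilibria are unique and their accuracies are close to the $x_M$. Rescaling the costs moves this $r$ wherever we like.

\begin{corollary}
Fix $n\ge1$, stakes $r$, numbers $x_M\in[0,1]$ and $\delta>0$. There is a market in which, at stakes $r$, each policy $M$ has a unique equilibrium, with accuracy within $\delta$ of $x_M$.
\end{corollary}

Thus no advice holds for all markets when the stakes are known. Suppose instead that one policy governs many separate decisions, each with its own rule, and that their stakes have density $f$ on $(0,\infty)$. Let $\mathcal D$ be the set of nonnegative, nonincreasing, integrable functions on $(0,\infty)$.

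\begin{theorem}\label{thm:density}
For every density $f$,
\[
\sup_{\text{markets}}\int_0^\infty\big(A_T(r)-A_O(r)\big)f(r)\,dr\;=\;\inf_{h\in\mathcal D}\|f-h\|_1 .
\]
The supremum is the same over determinate markets. In particular, opacity is at least as accurate in expectation in every market if and only if $f$ agrees almost everywhere with a nonincreasing function.
\end{theorem}

The proof is in Appendix~\ref{app:density}.

\subsection{The Effect of the Predictive Power of the Secret Features}

The secret features in Theorem~\ref{thm:converse} predict through their interaction with $e$. In \citet{wang} they predict on their own. Say that the correlational features are \emph{conditionally independent} if $p(\theta,a)=p_T(\theta,a)\otimes\pi_H$ for qualified types and $p(\theta,a)=p_T(\theta,a)\otimes\pi_L$ for the others, where $\pi_H$ and $\pi_L$ are fixed distributions. Their \emph{predictive power} $J$ is the total variation distance between $\pi_H$ and $\pi_L$. A binary feature that matches the agent's qualification with probability $\lambda\ge1/2$ has $J=2\lambda-1$.

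\begin{prop}\label{prop:power}
With conditionally independent features of predictive power $J$,
\begin{equation}\label{eq:sandwich}
V_T(R)\le V_O(R)\le JR+V_T\big((1-J)R\big).
\end{equation}
Consequently:
\begin{enumerate}
\item[(a)] The average loss from transparency over $[0,R]$ lies between $0$ and $J$.
\item[(b)] For $r_1<r_2$, the gain satisfies $\int_{r_1}^{r_2}(A_T-A_O)\,dr\le Jr_1$.
\end{enumerate}
For each $J\in(0,1)$ these bounds are attained. Moreover, if a density $f$ does not agree almost everywhere with a nonincreasing function, then transparency has strictly higher expected accuracy in some determinate market with one conditionally independent feature.
\end{prop}

The proof is in Appendix~\ref{app:power}. \citet{wang} observe that a stronger secret can enlarge the region in which transparency wins. Part (b) gives a general counterpart. For transparency to gain $\delta$ throughout $[r_1,r_2]$, the features it destroys must have predictive power at least $\delta(r_2/r_1-1)$.

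\subsection{Agents' Welfare}

In a long-run equilibrium the premium equals $V_M(r)$, so it is monotone in $M$. Let $K_M(r)=\E[vc]$ be the \emph{net investment} in that equilibrium. In the balanced case it is the mean spending of qualified agents minus that of unqualified agents. Since utility is $rq-c$,
\begin{equation}\label{eq:K}
K_M(r)=rA_M(r)-V_M(r).
\end{equation}
Subtracting \eqref{eq:K} for two policies gives part (b) below. Part (c) is proved in Appendix~\ref{app:lever}.

\begin{theorem}\label{thm:welfare}
Consider long-run equilibria, and let $M\subseteq M'$.
\begin{enumerate}
\item[(a)] The premium at stakes $r$ equals $\int_0^rA_M$, and it is no larger under $M$ than under $M'$.
\item[(b)] $K_M(r)-K_{M'}(r)\ge r\big(A_M(r)-A_{M'}(r)\big)$.
\item[(c)] Suppose that the correlational features are conditionally independent, that $\E[v]=0$, and that all free investments of all types give the same distribution of $e$. Then for every $R$, with improper integrals at zero,
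\[
\int_0^R K_T(r)\,\frac{dr}{r^2}\;\ge\;\int_0^R K_O(r)\,\frac{dr}{r^2}.
\]
\end{enumerate}
\end{theorem}

The measure $dr/r^2$ is uniform in the cost level $1/r$. Part (c) therefore confirms, on average, the view of \citet{wang} that transparency motivates investment. By Theorem~\ref{thm:law}, this investment can on average at most replace the information that disclosure destroys.

\subsection{The Role of the Assumptions}\label{sec:role}

\textbf{Costly gaming.} Disclosure need not destroy a feature. Suppose that under transparency an agent sees the realized record $x$ and can change it to $x'$ at cost $d_\theta(x,x')\in[0,\infty]$, where $d_\theta(x,x)=0$. The firm sees the whole final record. This is again a market of our kind, in which an investment includes a gaming plan, so Lemma~\ref{lem:envelope} applies to it.

Say that \emph{qualified agents have no advantage in gaming} if some $d\ge0$ satisfies $d_\theta\ge d$ for qualified types and $d_\theta\le d$ for the others. Given rewards $w$ with values in $[0,R]$, put $\tilde w(x)=\max_{x'}\{w(x')-d(x,x')\}$, which also has values in $[0,R]$. Qualified agents weakly prefer $\tilde w$ without gaming to $w$ with gaming, and the others have the reverse preference. The premium of $w$ with gaming is therefore at most $F_O(\tilde w)$. Similarly, if the firm sees only a finite garbling of the record, the premium of $w$ equals $F_O(\tilde w)$, where $\tilde w(x)$ is the expected reward given $x$. This proves the following.

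\begin{prop}
The inequality $\int_0^RA_T\le\int_0^RA_O$ also holds if transparency permits costly gaming in which qualified agents have no advantage, or if it garbles the record.
\end{prop}

\textbf{Equilibrium selection.} Take the model of \citet{wang} with unproductive education, which costs $C$ for qualified agents and is unavailable to the others. The secret bit is correct with probability $\lambda<1$. Their Assumption~2 says that $\E[v^-]>1$ and that $a_0=\lambda-(1-\lambda)\E[v^-]$ is positive. Maximizing the premium with and without investment gives
\[
V_T(r)=(r-C)^+,\qquad V_O(r)=\max\{a_0r,\;r-C\}.
\]
Transparency is more accurate for $C<r<C/(1-a_0)$, and this gain exactly offsets its earlier loss. They select the equilibrium that agents prefer, which keeps the opaque market without investment up to the larger stakes $C/(1-\lambda)$. Under that selection, \eqref{eq:law} fails. So the inequality cannot be extended to arbitrary selections in markets that are not determinate.

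\textbf{Productive investment.} In the test example of Section~\ref{sec:example}, let investment raise a qualified agent's value from $2$ to $2(1+\beta)$, and let the secret feature always reveal qualification. The opaque firm hires exactly the qualified agents, nobody invests, and profit is $1$. For small $\eta$ the transparent firm still hires exactly those who pass, and earns $(1+\beta)(1-\eta)-\eta$ whenever $r>C/(1-3\eta)$. For any $\beta>0$ this exceeds $1$ if $\eta$ is small. Thus \eqref{eq:law} does not extend to profit when investment is productive.

\section{Conclusion}\label{sec:concl}

\subsection{Summary of Results}

With strategic users and no commitment, Blackwell's theorem holds after integration over the stakes. Theorems~\ref{thm:law} and~\ref{thm:converse} together show that inequality \eqref{eq:law} describes exactly the closure of the set of accuracy curves of determinate markets.

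\subsection{Implications for Managers}

The two benefits of transparency found by \citet{wang} are of different kinds. Better separation at some stakes requires worse separation at lower stakes. Higher productivity need not have such an offset. A successful trial of disclosure on an important decision is therefore weak evidence for adopting it on routine ones.

\subsection{Implications for Public Policy}

The objection that disclosure harms accuracy has a general basis when a mandate covers decisions whose frequency falls as their stakes rise. It has no such basis when a mandate covers only high-stakes decisions, where the effect depends on the market. In both cases, disclosure weakly reduces the welfare advantage of being qualified.

\subsection{Future Research Directions}

We have not characterized all accuracy curves that conditionally independent features can produce; Proposition~\ref{prop:power} gives only sharp bounds. It would also be useful to bound the profit that productive investment can add, and to learn whether an inequality like \eqref{eq:law} holds when firms compete for agents.

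\begin{thebibliography}{99}
\bibitem[Ball(2025)]{ball} I.~Ball. Scoring strategic agents. \emph{American Economic Journal: Microeconomics}, 17, 2025.
\bibitem[Ben-Porath et~al.(2019)]{bdl} E.~Ben-Porath, E.~Dekel, and B.~L. Lipman. Mechanisms with evidence: Commitment and robustness. \emph{Econometrica}, 87:529--566, 2019.
\bibitem[Blackwell(1953)]{blackwell} D.~Blackwell. Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics}, 24:265--272, 1953.
\bibitem[Daley and Green(2014)]{daley} B.~Daley and B.~Green. Market signaling with grades. \emph{Journal of Economic Theory}, 151:114--145, 2014.
\bibitem[Foster and Young(1990)]{foster} D.~Foster and H.~P. Young. Stochastic evolutionary game dynamics. \emph{Theoretical Population Biology}, 38:219--232, 1990.
\bibitem[Frankel and Kartik(2019)]{frankel} A.~Frankel and N.~Kartik. Muddled information. \emph{Journal of Political Economy}, 127:1739--1776, 2019.
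\bibitem[Ghalme et~al.(2021)]{ghalme} G.~Ghalme, V.~Nair, I.~Eilat, I.~Talgam-Cohen, and N.~Rosenfeld. Strategic classification in the dark. In \emph{ICML}, 2021.
\bibitem[Glazer and Rubinstein(2006)]{glazer} J.~Glazer and A.~Rubinstein. A study in the pragmatics of persuasion: A game theoretical approach. \emph{Theoretical Economics}, 1:395--410, 2006.
\bibitem[Hardt et~al.(2016)]{hardt} M.~Hardt, N.~Megiddo, C.~Papadimitriou, and M.~Wootters. Strategic classification. In \emph{ITCS}, 2016.
\bibitem[Lehrer et~al.(2010)]{lehrer} E.~Lehrer, D.~Rosenberg, and E.~Shmaya. Signaling and mediation in games with common interests. \emph{Games and Economic Behavior}, 68:670--682, 2010.
\bibitem[McFadden(1974)]{mcfadden} D.~McFadden. Conditional logit analysis of qualitative choice behavior. In \emph{Frontiers in Econometrics}. Academic Press, 1974.
\bibitem[Milgrom and Segal(2002)]{milgrom} P.~Milgrom and I.~Segal. Envelope theorems for arbitrary choice sets. \emph{Econometrica}, 70:583--601, 2002.
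\bibitem[Milli et~al.(2019)]{milli} S.~Milli, J.~Miller, A.~D. Dragan, and M.~Hardt. The social cost of strategic classification. In \emph{FAT*}, 2019.
\bibitem[Perdomo et~al.(2020)]{perdomo} J.~C. Perdomo, T.~Zrnic, C.~Mendler-D\"unner, and M.~Hardt. Performative prediction. In \emph{ICML}, 2020.
\bibitem[Peski(2008)]{peski} M.~Peski. Comparison of information structures in zero-sum games. \emph{Games and Economic Behavior}, 62:732--735, 2008.
\bibitem[Rockafellar(1970)]{rockafellar} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem[Si and Zhou(2026)]{si} S.~Si and Y.~Zhou. Pitfall of precision in noisy signaling. arXiv:2605.13039, 2026.
\bibitem[Spence(1973)]{spence} M.~Spence. Job market signaling. \emph{Quarterly Journal of Economics}, 87:355--374, 1973.
\bibitem[Vohra et~al.(2021)]{vohra} R.~Vohra, F.~Espinosa, and D.~Ray. A principal-agent relationship with no advantage to commitment. Bravo Working Paper 2021-003, Brown University, 2021.
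\bibitem[von Stengel and Koller(1997)]{stengel} B.~von Stengel and D.~Koller. Team-maxmin equilibria. \emph{Games and Economic Behavior}, 21:309--321, 1997.
\bibitem[Wang et~al.(2020)]{wang} Q.~Wang, Y.~Huang, S.~Jasin, and P.~V. Singh. Algorithmic transparency with strategic users. arXiv:2008.09283, 2020. Revised version in \emph{Management Science}, 69, 2023.
\bibitem[Whitmeyer(2020)]{whitmeyer} M.~Whitmeyer. In simple communication games, when does ex ante fact-finding benefit the receiver? arXiv:2001.09387, 2020.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\section{Mathematical Appendix}

\subsection{Proof of Lemma~\ref{lem:envelope}}\label{app:envelope}

We drop the subscript $M$. Each $U_\theta$ vanishes at $0$ and is $1$-Lipschitz in the supremum norm. Hence $V(r)=\max_PF(rP)$ vanishes at $0$ and is Lipschitz with constant $\E|v|$.

We first note that \emph{every} subgradient of $W^-$ at $w$ has the form $\E[v^-p]$ for some mixed best reply to $w$. The set of such vectors is convex. It is compact, because the mixed best replies form a weak-$*$ compact set. Its support function in direction $u$ is $\E[v^-\max_a\ip{p(\theta,a)}{u}]$, with the maximum taken over best replies. By dominated convergence this is the directional derivative of $W^-$, so the set is the subdifferential.

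Now let $V$ be differentiable at $r>0$, and let $w^*=rP$ maximize $F$ on $[0,r]^X$. Fix any best reply of the qualified agents to $w^*$, and put $g^+=\E[v^+p]$. The function
\[
\Phi(w)=W^+(w^*)+\ip{g^+}{w-w^*}-W^-(w)
\]
is concave, is at most $F$, and equals $F$ at $w^*$. Hence $\varphi(t)=\max_{w\in[0,t]^X}\Phi(w)$ is concave on $[0,\infty)$, is at most $V$, and equals $V$ at $r$. Comparing difference quotients gives $\varphi'_+(r)\le V'(r)\le\varphi'_-(r)$, so $V'(r)$ is a supergradient of $\varphi$ at $r$. In other words, $(w^*,r)$ maximizes $\Phi(w)-V'(r)t$ over the convex cone
\[
\mathcal C=\{(w,t):0\le w_x\le t\text{ for all }x\}.
\]

A maximizer of a finite concave function over a convex set also maximizes, over that set, the linear function given by some supergradient at the maximizer \citep[Theorem~27.4]{rockafellar}. So there is a subgradient $g^-$ of $W^-$ at $w^*$ such that, with $g=g^+-g^-$, the point $(w^*,r)$ maximizes $\ip{g}{w}-V'(r)t$ over $\mathcal C$. A linear function with a finite maximum on a cone has maximum zero. Therefore
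\[
\ip{g}{P}=V'(r),\qquad \ip{g}{P'}\le V'(r)\quad\text{for all }P'\in[0,1]^X.
\]
Let the agents with $v<0$ use a best reply that generates $g^-$, and let those with $v=0$ use any best reply. This is an equilibrium with accuracy $V'(r)$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

Since $F$ is continuous, the set on which it is within $\delta$ of its maximum has positive volume, for each $\delta>0$. This gives the concentration claim. It also shows that
\[
V^\tau(r)=\tau\log\int_{[0,1]^X}\exp\big(F(rP)/\tau\big)\,dP
\]
tends to $V(r)$. The function $V^\tau$ is Lipschitz, and $V^\tau(0)=0$. For each $r>0$ and almost every $P$, the derivative of $F(rP)$ in $r$ is $\ip{\nabla F(rP)}{P}=A(P,r)$. Differentiating under the integral gives $(V^\tau)'=A^\tau$. Hence $\int_0^RA^\tau=V^\tau(R)\to V(R)=\int_0^RA$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

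\noindent\textbf{Step 1: Smoothing the targets.} Extend each $\alpha_M$ by zero beyond $\bar r$. For $0<\eta<1/(n+2)$, replace it by
\[
r\longmapsto(|M|+1)\eta+\frac{1-(n+2)\eta}{\eta}\int_{1-\eta}^1\alpha_M(ur)\,du .
\]
As $\eta\to0$, this converges to $\alpha_M$ almost everywhere, and so in $L^1(0,\bar r)$. The averaging preserves the integral inequalities, because $\int_0^R\alpha_M(ur)\,dr=u^{-1}\int_0^{uR}\alpha_M$. The first term makes them strict. We may therefore assume that each $\alpha_M$ is continuous on $(0,\infty)$ with values in $[\eta,1-\eta]$, and that $B_M(\rho)=\int_0^\rho\alpha_M$ satisfies
\begin{equation}\label{eq:strict}
B_I(\rho)<B_M(\rho)\qquad\text{for }I\subsetneq M\text{ and }\rho>0.
\end{equation}

\noindent\textbf{Step 2: The market.} Let $\eps=1/m$ for a large integer $m$, and let $\Gamma$ be the set of multiples of $\eps^2$ in $[0,\bar r+1]$. An agent has a fair bit $y$. The agent is qualified ($H$, with $v=2$) if $y=0$, and unqualified ($L$, with $v=-2$) if $y=1$. Feature $s_i$ is a vector of bits $s_{i,I}$, one for each set $I\subseteq\{1,\dots,n\}$ containing $i$. All these bits are fair and are independent of each other and of $y$. Using the familiar parity scheme for secret sharing, define the agent's \emph{keys}
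\[
k_I=y+\sum_{i\in I}s_{i,I}\pmod 2,\qquad I\subseteq\{1,\dots,n\}.
\]
An investment is a triple $e=(I,b,\rho)$, consisting of a track $I\subseteq\{1,\dots,n\}$, a bit $b$ and a level $\rho\in\Gamma$. It is observed exactly as the causal feature. Its \emph{base cost} is
\[
\rho-B_I(\rho)\,\mathbf 1\{b=k_I\}\;\ge0.
\]
Its actual cost is the base cost minus $\eps\xi_e$, plus an agent-specific constant that makes the cheapest investment free. The $\xi_e$ are independent standard Gumbel variables, independent of $(y,s)$, and the type is $(y,s,\xi)$.

Fix a policy $M$, stakes $r$ and a value of $(s_i)_{i\in M}$. Agents cannot change this value, so the game splits into one game for each value. Put $z_e=\exp(rP(e)/\eps)$, and call $\exp(-\text{base cost}/\eps)$ the agent's \emph{weight} on $e$. Ties have probability zero. By the logit formula \citep{mcfadden}, given $(y,s)$, investment $e$ is chosen with probability proportional to $z_e$ times its weight. The firm must accept $e$ if it is more likely among $H$ agents than among $L$ agents, and must reject it if it is less likely.

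Call $e=(I,b,\rho)$ \emph{readable} if $I\subseteq M$. On a readable track, all $H$ agents have one key, say $b_I$, and all $L$ agents have the other. Write $\omega_e^H$ and $\omega_e^L$ for the weights of readable investments. By symmetry in $b$, we have $\sum\omega_e^H=\sum\omega_e^L$. The vector $k$ of keys of the unreadable tracks is uniform and independent of $y$, because each such key involves its own unobserved bit. Write $\omega_{e,k}$ for the weights of unreadable investments, and set
\[
Y_j=\sum_{e\text{ readable}}\omega^j_ez_e\quad(j=H,L),\qquad N_k=\sum_{e\text{ unreadable}}\omega_{e,k}z_e .
\]
Group $j$ then chooses $e$ with probability
\begin{equation}\label{eq:choice}
\omega_e^jz_e\,\E_k\Big[\frac1{Y_j+N_k}\Big]\ \text{ if $e$ is readable},\qquad z_e\,\E_k\Big[\frac{\omega_{e,k}}{Y_j+N_k}\Big]\ \text{ otherwise}.
\end{equation}

\noindent\textbf{Step 3: Unreadable investments are rejected.} We claim that $Y_H>Y_L$ in every equilibrium. Suppose that $Y_H\le Y_L$. Then $1\le(Y_L+N_k)/(Y_H+N_k)\le Y_L/Y_H$ for every $k$, so
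\[
\kappa=\frac{\E_k[1/(Y_H+N_k)]}{\E_k[1/(Y_L+N_k)]}\in[1,\;Y_L/Y_H].
\]
By \eqref{eq:choice}, a readable $e$ has $z_e>1$ if $\kappa\omega_e^H>\omega_e^L$, and has $z_e=1$ if $\kappa\omega_e^H<\omega_e^L$. The first case occurs for $e=(\emptyset,0,\rho)$ with $\rho>0$. Hence
\[
\kappa Y_H-Y_L=\sum z_e(\kappa\omega_e^H-\omega_e^L)>\sum(\kappa\omega_e^H-\omega_e^L)\ge0,
\]
which contradicts $\kappa\le Y_L/Y_H$. So $Y_H>Y_L$. By \eqref{eq:choice}, every unreadable investment is then strictly more likely among $L$ agents, and is rejected. By symmetry in $b$, it follows that $N_k$ equals a constant $N$.

\medskip
\noindent\textbf{Step 4: Uniqueness.} Let $Z_j=Y_j+N$ and $t=\eps\log(Z_H/Z_L)>0$. The firm accepts a readable $e$ if $\omega_e^H>\exp(t/\eps)\,\omega_e^L$, and rejects it under the opposite strict inequality. So it rejects whenever $b\ne b_I$. It accepts $(I,b_I,\rho)$ if $B_I(\rho)>t$, and rejects it if $B_I(\rho)<t$.

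Let $Z_0=N+\sum\omega_e^H=N+\sum\omega_e^L$, which does not depend on $r$. Substituting this rule into $\exp(-t/\eps)Z_H-Z_L=0$ gives
\begin{equation}\label{eq:cutoff}
\big(1-\mathrm e^{-t/\eps}\big)Z_0=\big(\mathrm e^{r/\eps}-1\big)\sum_{I\subseteq M}\sum_{\rho\in\Gamma}\mathrm e^{-\rho/\eps}\Big(\mathrm e^{(B_I(\rho)-t)/\eps}-1\Big)^+ .
\end{equation}
Investments with $B_I(\rho)=t$ contribute zero, however they are treated. Both sides are continuous in $t\ge0$. The left side increases strictly from zero. The right side is positive at $t=0$ and decreases to zero. So there is a unique solution $t>0$, and it is strictly increasing in $r$.

It follows that, for all but finitely many $r$, the solution differs from every $B_I(\rho)$, and at most one rule can be an equilibrium rule. Conversely, under that rule \eqref{eq:cutoff} gives $Z_H/Z_L=\exp(t/\eps)>1$, so by \eqref{eq:choice} the rule is a best reply. This proves (a).

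\medskip
\noindent\textbf{Step 5: The limit of the cutoff.} Fix $r\in(0,\bar r]$ outside the countable set of stakes that are exceptional for some $m$, and let $m\to\infty$. There are $O(\eps^{-2})$ investments, so $1\le Z_0\le O(\eps^{-2})$.

Evaluate both sides of \eqref{eq:cutoff} at $t=B_M(\rho_0)$, for a fixed $\rho_0\in(0,\bar r+1)$. The left side is $\exp(o(1/\eps))$. By \eqref{eq:strict}, a positive term of the sum has $\rho>\rho_0$. Such a term is at most
\[
\exp\big((-\rho+B_M(\rho)-B_M(\rho_0))/\eps\big)\le\exp(-\rho_0/\eps).
\]
A term with $I=M$ and $\rho\in[\rho_0+\eps,\rho_0+2\eps]$ is at least $(\mathrm e^\eta-1)\exp(-\rho_0/\eps-2)$. The right side is therefore $\exp((r-\rho_0+o(1))/\eps)$. So the solution $t$ eventually lies above $B_M(\rho_0)$ if $\rho_0<r$, and below it if $\rho_0>r$. Writing $t=B_M(\rho^*)$, we conclude that $\rho^*\to r$.

\medskip
\noindent\textbf{Step 6: The limit of the accuracy.} Let $q_H$ and $q_L$ be the hiring probabilities of the two groups. Rejected investments have total weight at most $Z_0$, and $Z_0\le Z_L$. Hence $1-q_H\le Z_L/Z_H=\exp(-t/\eps)\to0$. Next, with both sums taken over accepted pairs $(I,\rho)$,
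\[
\frac{q_L}{q_H}=\frac{\eps\sum\exp\big(-(\rho-\rho^*)/\eps\big)}{\eps\sum\exp\big((-(\rho-\rho^*)+B_I(\rho)-t)/\eps\big)}.
\]

Consider first $I\subsetneq M$. By \eqref{eq:strict}, there is $\gamma>0$ with $B_I(r+2\gamma)<B_M(r)$. For small $\eps$ we have $B_I(r+2\gamma)<t$ and $\rho^*<r+\gamma$, so every accepted level exceeds $r+2\gamma$. Since $B_I(\rho)-\rho$ is decreasing, each corresponding term in either sum is at most $\exp(-\gamma/\eps)$. These tracks contribute $o(1)$.

For $I=M$, put $u=(\rho-\rho^*)/\eps$. The accepted values of $u$ form a grid of mesh $\eps$ that fills $(0,\infty)$ in the limit. By continuity of $\alpha_M$ at $r$, the quantity $(B_M(\rho)-t)/\eps$ converges to $\alpha_M(r)u$, uniformly for bounded $u$. Every term in either sum is at most $\exp(-\eta u)$. The Riemann sums therefore converge, and
\[
\frac{q_L}{q_H}\longrightarrow\frac{\int_0^\infty \mathrm e^{-u}\,du}{\int_0^\infty \mathrm e^{-(1-\alpha_M(r))u}\,du}=1-\alpha_M(r).
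\]
Thus $q_H-q_L\to\alpha_M(r)$, for every value of the secret features. By Lemma~\ref{lem:envelope}, the accuracy of the unique equilibrium equals $A_M(r)$ for almost every $r$. Bounded convergence gives (b) for all $2^n$ policies once $m$ is large. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:density}}\label{app:density}

In any market, $D=A_T-A_O$ satisfies $|D|\le1$ and $\int_0^RD\le0$ for all $R$. For $h\in\mathcal D$ and $z>0$, the set $\{h>z\}$ is empty or is a bounded interval starting at zero. Integrating over $z$ gives $\int hD\le0$. Hence $\int fD\le\int(f-h)D\le\|f-h\|_1$.

Conversely, $\mathcal D$ is a convex cone in $L^1$. By the Hahn--Banach theorem, there is a measurable $D$ with $|D|\le1$ such that $\int hD\le0$ for all $h\in\mathcal D$, and $\int fD$ equals the distance from $f$ to $\mathcal D$. Taking $h=\mathbf 1_{(0,R]}$ shows that $\alpha_T=D^+$ and $\alpha_O=D^-$ satisfy the hypothesis of Theorem~\ref{thm:converse}, with $n=1$ and any $\bar r$. That theorem gives determinate markets in which $A_T-A_O\to D$ in $L^1(0,\bar r)$. These functions are bounded, so their integrals against $f$ over $(0,\bar r)$ converge as well. The remaining stakes cause an error of at most $2\int_{\bar r}^\infty f$, which vanishes as $\bar r\to\infty$. The last claim holds because $\mathcal D$ is closed in $L^1$. \hfill$\square$

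\subsection{Proof of Proposition~\ref{prop:power}}\label{app:power}

Let $w$ be opaque rewards with values in $[0,R]$, and put $u_j(e)=\sum_s\pi_j(s)w(e,s)$ for $j=H,L$. Then $F_O(w)=W_T^+(u_H)-W_T^-(u_L)$. Let $u=\min\{u_L,(1-J)R\}$, coordinate by coordinate. We have $u_L\ge u$ and $u_H\le\min\{u_L+JR,R\}=u+JR$. The functions $W_T^\pm$ are nondecreasing, and adding a constant to all rewards adds the same constant to $W_T^+$. Hence
\[
F_O(w)\le JR+F_T(u)\le JR+V_T\big((1-J)R\big).
\]
With Theorem~\ref{thm:law}, this gives \eqref{eq:sandwich}. Since $V_T$ is nondecreasing, $G=V_O-V_T$ satisfies $0\le G(R)\le JR$, which is (a). The integral in (b) equals $G(r_1)-G(r_2)\le Jr_1$.

For a feature that is conclusive with probability $J$, the upper bound in \eqref{eq:sandwich} is an equality. To see this, reward the two conclusive values with $R$ and $0$, and reward blank records with $u/(1-J)$, where $u$ attains $V_T((1-J)R)$. Now take a balanced market in which only qualified agents can pass a test, and only by paying $r_1$. Then $V_T(r)=(r-r_1)^+$, so $G(r_1)=Jr_1$ and $G(r_1/(1-J))=0$. All the bounds are thus attained.

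For the last claim, suppose that for every $\ell>1$ we had $f(\ell r)\le f(r)$ for almost every $r$. The averages $\eta^{-1}\int_1^{1+\eta}f(ur)\,du$ would then be nonincreasing in $r$, and they converge to $f$ almost everywhere. This contradicts the hypothesis. So for some $J\in(0,1)$, the function $\Delta(r)=f(r)-f(r/(1-J))$ is negative on a set of positive measure. Note that $\int\Delta=J$.

Take a market from the proof of Theorem~\ref{thm:converse} with $n=0$, and add a feature that is conclusive with probability $J$. Both groups choose every $e$ with positive probability, so the new market is determinate and \eqref{eq:erasure} holds. A change of variables gives
\[
\int f\,(A_T-A_O)=\int A_T\,\Delta-J.
\]
Let $A_T$ approximate $\mathbf 1\{\Delta>0\}$ on a long interval $(0,\bar r]$. The right side then approaches $\int\Delta^+-J=\int\Delta^->0$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:welfare}(c)}\label{app:lever}

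By \eqref{eq:K}, $K_M(r)/r^2$ is the derivative of $V_M(r)/r$. So
\[
\int_\delta^RK_M(r)\,\frac{dr}{r^2}=\frac{V_M(R)}R-\frac{V_M(\delta)}\delta.
\]
Let $p_0$ be the common distribution of $e$ under free investments, and let $w\in[0,\delta]^E$. Then $U_\theta(w)$ is within $\delta$ of $\ip{p_0}{w}$, and the two are equal unless $\theta$ has an investment with cost in $(0,\delta)$. That event shrinks to the empty set as $\delta\to0$. Since $\E[v]=0$, it follows that $V_T(\delta)/\delta\to0$.

Because $\E[v^-]=1$, a rule that uses only the correlational features attains the premium $J\delta$. With \eqref{eq:sandwich}, this gives $V_O(\delta)/\delta\to J$. Using \eqref{eq:sandwich} once more,
\[
\int_0^RK_O\,\frac{dr}{r^2}=\frac{V_O(R)}R-J\le\frac{V_T((1-J)R)}R\le\frac{V_T(R)}R=\int_0^RK_T\,\frac{dr}{r^2}.
\]
This completes the proof. \hfill$\square$

\end{document}
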